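# A Short Proof of the Step-Size Bound for Primal-Dual MRF Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Schmidt, Savchynskyy, Kappes and Schnörr [1], which bounds the spectral norm of the local polytope constraint matrix in terms of the number of states and the maximal degree. The bound determines a step size for the first-order primal-dual algorithm. We derive it from three one-line norm estimates and the triangle inequality, which reduce the problem to a quadratic form in two real variables. The block elimination, the eigenvalue-dependent matrix, Gerschgorin's theorem and the fixed-point comparison of the original proof are no longer needed. The same quadratic form gives a lower bound in terms of the average degree, and hence exactness for regular graphs. We also prove the convergence of the feasible primal estimates of [1] without duality.

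**Keywords:** graphical model, MAP inference, local polytope, spectral norm, step size.

## 1 Introduction

### 1.1 Overview

Consider a Markov random field (MRF) with a finite node set $\mathcal V$, finite state sets $\mathcal X_v$, and a set $\mathcal B$ of factors $b\subseteq\mathcal V$ with $|b|\ge2$. Write $\mathcal X_b=\prod_{v\in b}\mathcal X_v$. Maximum-a-posteriori (MAP) inference asks for a minimizer of the energy

$$E(x)=\sum_{v\in\mathcal V}\theta_v(x_v)+\sum_{b\in\mathcal B}\theta_b(x_b)\tag{1}$$

with real-valued potentials $\theta$. The model is *pairwise* if $|b|=2$ for all $b\in\mathcal B$. Our subject is the norm of the constraint matrix $L$ of the standard linear programming (LP) relaxation of (1).

### 1.2 Related Work and Motivation

Schmidt et al. [1] applied the first-order primal-dual (FPD) algorithm of Chambolle and Pock [2] to this relaxation. For pairwise models they found a tight closed-form bound on $\lambda_{\max}(LL^\top)$ [1, Th. 1]. Their proof, the only earlier one we know of, applies Gerschgorin's theorem to a Schur complement that depends on the unknown eigenvalue. Diagonal preconditioning [3] avoids computing this eigenvalue by changing the iteration.

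Estimating a block matrix through the norms of its blocks is a classical idea, see Ostrowski [4] and Hou and Du [5]. Kittaneh [6] used inequalities for $2\times2$ operator matrices to obtain closed-form bounds of a similar shape. Our observation is that this idea, applied directly to $L$, gives exactly the constant of [1]. We carry out the estimate in full and use no result of these papers.

A second topic of [1] is the construction of feasible primal points, which originates in [7] and was developed further in [8]. Our argument for it scales down a feasible point and fills the remaining mass with a product distribution. This device appears in the rounding procedure of Altschuler, Weed and Rigollet [9], which Lee et al. [10] applied to the local polytope.

### 1.3 Contribution

- We give a direct proof of the main theorem [1, Th. 1], with the same hypotheses and the same constant.
- We show that the same expression, evaluated at the average degree, is a lower bound. This proves the exactness claims that are stated without proof in [1, Rem. 1].
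- We prove the convergence of the primal bound [1, Th. 2], for models of any order, by a single convex combination.

## 2 Methods

### 2.1 The LP Relaxation

The relaxation has variables $\mu_v\in\mathbb R^{\mathcal X_v}$ and $\mu_b\in\mathbb R^{\mathcal X_b}$, and reads

$$\min_{\mu\ge0}\ \langle\theta,\mu\rangle\tag{2}$$

subject to

$$\sum_{i\in\mathcal X_v}\mu_v(i)=1,\qquad v\in\mathcal V,\tag{3}$$

$$-\mu_v(i)+\sum_{x_b:\,x_v=i}\mu_b(x_b)=0,\qquad b\in\mathcal B,\ v\in b,\ i\in\mathcal X_v.\tag{4}$$

Collect the $\mu_v$ in a vector $\mu_V$ and the $\mu_b$ in a vector $\mu_E$. In the notation of [1], the constraints become $L\mu=c$, where

$$L\mu=\begin{pmatrix}L_V\mu_V\\ L_{VE}\mu_V+L_E\mu_E\end{pmatrix}.\tag{5}$$

Here $L_V\mu_V$ lists the sums in (3), while $L_{VE}\mu_V$ and $L_E\mu_E$ list the first and second terms in (4). All vector norms are Euclidean.

### 2.2 Step Size of the Primal-Dual Scheme

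With equal primal and dual step sizes $\tau$, the convergence condition of [2, Th. 1] is $\tau^2\lambda_{\max}<1$, where

$$\lambda_{\max}:=\lambda_{\max}(LL^\top)=\max_{\|\mu\|=1}\|L\mu\|^2.\tag{6}$$

Let $d_v$ be the number of factors in $\mathcal B$ containing $v$, and let $d_{\max}=\max_v d_v$. For $K\ge1$ and $d\ge0$ put

$$\Lambda_K(d)=\tfrac12\Big(3K+d+\sqrt{K^2+6dK+d^2}\Big).$$

**Theorem 1** ([1, Th. 1]) *For every pairwise model with $K$ states per node,*

$$\lambda_{\max}\le\Lambda_K(d_{\max}).\tag{7}$$

The following lower bound shows how little is lost in (7).

**Proposition 1** *If the model of Theorem 1 has at least one edge, and $\bar d=2|\mathcal B|/|\mathcal V|$ is its average degree, then $\lambda_{\max}\ge\Lambda_K(\bar d)$.*

Both proofs are in the appendix.

**Remark 1** *Equality therefore holds in (7) for all regular graphs of positive degree. An $\ell\times\ell$ grid has $\bar d=4-4/\ell$, so its $\lambda_{\max}$ tends to $\Lambda_K(4)$ as $\ell\to\infty$. For the infinite grid, $\|L\|^2=\Lambda_K(4)$ on square-summable vectors: the proof of Theorem 1 applies unchanged, and the matrices of the finite grids are submatrices of $L$.*

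### 2.3 Estimating the Primal Bound

The FPD iterates need not be feasible. The construction of [1, 7] projects their unary parts onto the probability simplices $\Delta(\mathcal X_v)$ and then optimizes each factor separately.

**Theorem 2** ([1, Th. 2]) *For a model of any order, let $\mu^*$ solve (2)–(4), and suppose that $\mu_v^t\to\mu_v^*$ for every $v\in\mathcal V$. Let $\hat\mu_v^t$ be the Euclidean projection of $\mu_v^t$ onto $\Delta(\mathcal X_v)$. For $b\in\mathcal B$, let $\hat\mu_b^t$ minimize $\langle\theta_b,\mu_b\rangle$ over all $\mu_b\ge0$ with marginals $\hat\mu_v^t$, $v\in b$. Then $\hat\mu^t$ is feasible and*

$$\langle\theta,\hat\mu^t\rangle\to\langle\theta,\mu^*\rangle.$$

The proof is in the appendix. The dual counterpart [1, Th. 3] follows from the continuity of finite minima, as noted there, and needs no simplification.

## 3 Comparison

**Proof of the step-size bound.** The argument in [1] forms $LL^\top$ and eliminates one block of a maximal eigenvector, dividing by $\lambda_{\max}-K$. It rewrites the resulting matrix, which depends on $\lambda_{\max}$, and estimates its row sums. Gerschgorin's theorem then gives an implicit inequality, which is resolved by a fixed-point equation and monotonicity.

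A complete version of that argument needs two further checks. One is that $\lambda_{\max}>K$ whenever there is an edge. The other concerns the rewriting after [1, Eq. (28)], which replaces $L_{VE}L_V^\top L_VL_{VE}^\top$ by $KL_{VE}L_{VE}^\top$. These matrices differ for $K\ge2$. The conclusion is unaffected because both are nonnegative and have the same row sums.

The proof below has none of these steps. It estimates $\|L\mu\|^2$ in one chain of inequalities, without matrix products or case distinctions.

**Proof of the primal convergence.** In [1], continuity of the optimal value of each factor subproblem is derived from LP duality. Below it suffices to exhibit one feasible competitor.

**A numerical example.** For the $100\times100$ grid with $K=5$, Proposition 1 and Theorem 1 give

$$15.794\le\lambda_{\max}\le15.845.$$

The value obtained by power iterations in [1] is $15.8418$.

## 4 Conclusion

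The step-size bound of [1] is the largest eigenvalue of a $2\times2$ matrix, with one coordinate for the node variables and one for the edge variables. On a regular graph of positive degree, the reduction to this matrix is exact for vectors that are a negative constant on nodes and a positive constant on edges. This explains both the form of the bound and its tightness.

## 5 Appendix

**Proof of Theorem 1.** Put $d=d_{\max}$, $r=\|\mu_V\|$ and $s=\|\mu_E\|$. Every sum in (3) and (4) has $K$ terms, so by Cauchy–Schwarz its square is at most $K$ times the sum of the squared terms. Each node variable occurs in one of these sums and each edge variable in two. Hence

$$\|L_V\mu_V\|^2\le Kr^2,\qquad \|L_E\mu_E\|^2\le2Ks^2.$$

Also $\|L_{VE}\mu_V\|^2=\sum_v d_v\|\mu_v\|^2\le dr^2$. By (5) and the triangle inequality,

$$\|L\mu\|^2\ \le\ Kr^2+\big(\sqrt d\,r+\sqrt{2K}\,s\big)^2\ \le\ \Lambda_K(d)\,(r^2+s^2)\ =\ \Lambda_K(d)\,\|\mu\|^2.\tag{8}$$

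The second inequality holds because the quadratic form in $(r,s)$ has the matrix

$$\begin{pmatrix}K+d&\sqrt{2Kd}\\ \sqrt{2Kd}&2K\end{pmatrix},$$

with trace $3K+d$ and determinant $2K^2$. Its larger eigenvalue is therefore $\frac12\big(3K+d+\sqrt{(3K+d)^2-8K^2}\big)=\Lambda_K(d)$. ∎

**Proof of Proposition 1.** Let $n=|\mathcal V|$ and $m=|\mathcal B|\ge1$. Given real $r,s$ with $r^2+s^2=1$, set all $nK$ node variables to $-r/\sqrt{nK}$ and all $mK^2$ edge variables to $s/(K\sqrt m)$. Then $\|\mu\|=1$. Summing over the $n$ rows (3) and the $2mK$ rows (4) gives

$$\|L\mu\|^2=n\Big(\frac{Kr}{\sqrt{nK}}\Big)^2+2mK\Big(\frac r{\sqrt{nK}}+\frac s{\sqrt m}\Big)^2=Kr^2+\big(\sqrt{\bar d}\,r+\sqrt{2K}\,s\big)^2.$$

This is the quadratic form in (8) with $d=\bar d$, and its maximum on the unit circle is $\Lambda_K(\bar d)$. ∎

**Proof of Theorem 2.** Let $P$ be the feasible set of (2)–(4). It is compact, since it is closed and all its coordinates lie in $[0,1]$. Any family $q_v\in\Delta(\mathcal X_v)$ extends to a point $q\in P$ by $q_b(x_b)=\prod_{v\in b}q_v(x_v)$. Thus $\hat\mu^t$ exists, and by construction it minimizes $\langle\theta,\cdot\rangle$ among the points of $P$ with unary parts $\hat\mu_v^t$.

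Continuity of the projection gives $\hat\mu_v^t\to\mu_v^*$, so

$$\gamma_t:=\min_{v,i:\ \mu_v^*(i)>0}\ \frac{\hat\mu_v^t(i)}{\mu_v^*(i)}\ \longrightarrow\ 1.$$

Each vector $\hat\mu_v^t-\gamma_t\mu_v^*$ is nonnegative and has total mass $1-\gamma_t$. Hence $\gamma_t\in[0,1]$, and this vector equals $(1-\gamma_t)q_v^t$ for some $q_v^t\in\Delta(\mathcal X_v)$, which is arbitrary if $\gamma_t=1$. Extend the $q_v^t$ to $q^t\in P$. The point $\gamma_t\mu^*+(1-\gamma_t)q^t$ lies in $P$ and has unary parts $\hat\mu_v^t$. Therefore

$$0\le\langle\theta,\hat\mu^t\rangle-\langle\theta,\mu^*\rangle\le(1-\gamma_t)\,\langle\theta,q^t-\mu^*\rangle.$$

The right-hand side tends to zero because $P$ is bounded. ∎
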